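# Impatience and the Level of Experimentation: A Square-Root Law and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Moscarini–Smith model, a decision maker learns about a binary state and chooses how intensively to experiment, at a convex cost. Greater impatience is known to raise the optimal level near a stopping threshold. We determine how far this effect reaches in the R&D version of the model. For every admissible cost function, it holds across all interest rates at each belief where building at once breaks even, as long as experimentation continues. It fails at every lower belief where experimentation ever occurs. From break-even upward, the producer surplus of information grows at least as the square root of the interest rate, and this exponent is sharp.

Below break-even there need be no law at all. Fix a belief, and let the loss from a bad project be large enough. Then any positive continuous function on a compact interval of interest rates is uniformly approximated by the optimal level for a single smooth, strictly convex cost. The match can be made exact at any finitely many rates. By contrast, if no payoff is negative, impatience raises the level wherever experimentation continues. We also answer a question of Moscarini and Smith on the shape of expected remaining costs.

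## 1. INTRODUCTION

This paper asks how far one of the main findings of Moscarini and Smith (1998, 2001), hereafter MS, can be pushed. Their decision maker (DM) buys information at a convex flow cost before taking an irreversible action. He sets the level of experimentation so that its producer surplus equals $rv$, the interest forgone on the value $v$ of his problem. A higher interest rate $r$ lowers $v$, so the net effect is ambiguous.

MS prove that the level rises near at least one stopping threshold, and call this an *anti-folk* result. In their R&D model, the level rises above some cutoff belief and falls below it. They do not locate the cutoff, bound the effect, or trace the level at a given belief as $r$ varies. We take up these three questions.

First, we prove a lower bound. If the project has nonnegative expected payoff at the current belief, then quadrupling the interest rate at least doubles the producer surplus, provided the DM still experiments. So the MS cutoff always lies below the break-even belief. Neither the exponent nor the range of beliefs can be improved. We also show that when no action pays a negative amount in either state, the anti-folk result holds throughout the experimentation domain.

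Second, we show that below break-even the model can produce any finite pattern of responses, once the potential loss is large enough. One might expect the level to rise with $r$ and then fall as the project loses its appeal. In fact it can visit any finite list of positive levels at any prescribed interest rates. At belief $7/8$, a loss 26 times the gain suffices. At every other belief, some finite multiple does.

Finally, MS ask whether expected remaining experimentation costs are single-peaked or "molar-tooth" shaped in beliefs. We show that both shapes occur at every interest rate and for all symmetric nonnegative payoffs, depending on the cost function.

## 2. RELATED LITERATURE

### 2.1 Impatience and Experimentation

The closest results are Proposition 6(e) and Claim 14 of MS (1998), whose numbering we use. For two given interest rates, the beliefs at which the more impatient DM experiments less form an interval, possibly empty. We know of no later result that locates this interval for general convex costs.

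Quah and Strulovici (2013) give general conditions under which patience raises values and delays stopping. Our subject is instead the intensity chosen at a given belief. Zhong (2022) shows that the link between intensity and value survives when the DM designs his signal freely.

### 2.2 Research and Development

Lucas (1971) and Grossman and Shapiro (1986) study projects that require progress toward a goal. When the distance is known, effort increases with the interest on the project's value, so a higher rate raises effort near completion. The square root and the break-even boundary found here come from Brownian learning.

### 2.3 Absence of Restrictions

Our negative result is in the spirit of Sonnenschein (1972) on excess demand, and of Boldrin and Montrucchio (1986) on optimal growth. That one technique can be chosen at two interest rates but not between them is the reswitching phenomenon (Samuelson 1966). Here it arises for a risk-neutral Bayesian with one stationary convex technology. The comparison principle, Brownian scaling and fixed point arguments that we use are standard.

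## 3. THE MODEL

### 3.1 The Decision Problem

**A. Payoffs.** The state is $L$ or $H$, and $p$ is the belief in $H$. Actions $A$ and $B$ have affine expected payoffs $\pi_A(p)$ and $\pi_B(p)$. These cross at $\hat p\in(0,1)$, with $B$ better above $\hat p$. We assume throughout that $\pi=\max(\pi_A,\pi_B)\ge0$, so the option of never acting is redundant. The full information payoff is $\pi^*(p)=(1-p)\pi(0)+p\pi(1)$.

In the *R&D model*, $\pi_A=0$ and $\pi_B(p)=hp+\ell(1-p)$, with $h>0>\ell$. Then $\hat p$ is the break-even belief, and $\hat p/(1-\hat p)=|\ell|/h$. Payoffs are *symmetric* if $\pi_A(p)=\pi_B(1-p)$.

**B. Information.** At experimentation level $n$, beliefs follow a driftless diffusion with variance rate $2n\Sigma(p)$. Here
$$\Sigma(p)=\zeta^2p^2(1-p)^2/2,$$
and $\zeta>0$ is the signal-to-noise ratio. The DM pays the flow cost $c(n)$ until he stops, and discounts at rate $r>0$. We always impose the MS assumption:

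(★) *The cost $c$ is increasing and strictly convex on $[0,\infty)$, and differentiable on $(0,\infty)$, with $c(0)\ge0$. For some $\nu>0$, $c'(n_2)-c'(n_1)\ge\nu(n_2-n_1)$ whenever $n_2>n_1>0$.*

**C. The Known Solution.** Let $g(n)=nc'(n)-c(n)$ be the producer surplus, $f=g^{-1}$, and $\xi=c'\circ f$. We take the following from MS (Propositions 1–2 and Claims 1, 2 and 4).

The function $f$ is strictly increasing. The function $\xi$ is continuous, nonnegative, increasing and concave on $[0,\infty)$, with $\xi'=1/f$ on $(0,\infty)$. The value $v(p;r)$ is convex and $C^1$ in $p$. It exceeds $\pi$ exactly on an interval $\mathcal E(r)$ that contains $\hat p$ and has endpoints in $(0,1)$. On this *experimentation domain*,
$$\Sigma v''=\xi(rv),\qquad n(p;r)=f\big(rv(p;r)\big).\tag{1}$$

Here $n(p;r)$ is the maximizer in the Bellman equation. It is the unique optimal policy if $\pi>0$ or $c(0)>0$. Every cost function constructed below has $c(0)>0$.

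### 3.2 Comparing and Constructing Solutions

Let $\Xi\ge0$ be continuous and nondecreasing on $[\min\pi,\max\pi]$. Call $u\in C^1[0,1]$ a *$\Xi$-solution* if $\pi\le u\le\pi^*$ and there is an open interval containing $\hat p$, inside which $\Sigma u''=\Xi(u)$ and outside which $u=\pi$. The value is a solution for $\Xi(u)=\xi(ru)$.

**Lemma 1 (Comparison)** *Let $u$ be a $\Xi$-solution, and let $\varphi$ be continuous with $\varphi\le u$ at 0 and 1. If $\varphi$ is $C^2$ with $\Sigma\varphi''\ge\Xi(u)$ on the set $\{\varphi>u\}$, then that set is empty.*

*Proof:* On a component of the set, $\varphi-u$ is $C^1$, with nonnegative second derivative except at two points at most. It is thus convex. As it vanishes at both ends, it cannot be positive. □

**Lemma 2 (Perturbation)** *Let $u_i$ be a $\Xi_i$-solution, $i=1,2$, where $\Xi_2\le\rho\,\Xi_1$ and $\rho\ge1$. Then $u_2\ge u_1-(\rho-1)(\pi^*-u_1)$.*

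*Proof:* Let $\varphi\le u_1$ be the right side. Where $\varphi>u_2$, we have $u_1>u_2\ge\pi$, and so $\Sigma\varphi''=\rho\,\Xi_1(u_1)\ge\Xi_2(u_2)$. Apply Lemma 1. □

So two solutions are uniformly close when the ratio $\Xi_2/\Xi_1$ is uniformly near one. Also, since $\xi(w)\le\xi(\rho w)\le\rho\xi(w)$, the value is continuous and nonincreasing in $r$.

The next lemma lets us design $\xi$ instead of $c$.

**Lemma 3 (Realization)** *Let $\xi$ be smooth on $[0,W]$, with $\xi>0$, $\xi'>0$ and $\xi''<0$. Then $\xi=c'\circ f$ on $[0,W]$ for some smooth cost obeying (★), with $c(0)>0$.*

*Proof:* Put $f=1/\xi'$. It has $f'>0$, and maps $[0,W]$ onto some $[n_0,n_1]$ with $n_0>0$. Define $c(f(w))=f(w)\xi(w)-w$. Differentiating gives $c'(f(w))=\xi(w)$, so $c''>0$ and $g(f(w))=w$.

Extend $c''$ to a smooth positive function on $[0,\infty)$, eventually constant, with $\int_0^{n_0}c''<\xi(0)$. Then $c'>0$ everywhere. Since $g(n_0)=0$, we get $c(0)=-g(0)=\int_0^{n_0}nc''(n)\,dn>0$. □

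When $r\max\pi\le W$, only the values of $\xi$ on $[0,W]$ enter (1).

## 4. WHERE IMPATIENCE RAISES EXPERIMENTATION

### 4.1 A Square-Root Law

For intuition, suppose that $\Sigma$ were constant. A DM with interest rate $\lambda^2r$, $\lambda>1$, could copy the plan of a DM with rate $r$. He would shrink distances from $\hat p$ by the factor $\lambda$, and hence durations by $\lambda^2$. Discount factors would be unchanged, costs would fall by the factor $\lambda^2$, and final payoffs would fall by at most $\lambda$.

Of course $\Sigma$ is not constant. We rescue the argument by shrinking in a different coordinate.

**Proposition 1 (The Square-Root Law)** *Assume (★), and let $r_1<r_2$. Then*
$$r_2v(p;r_2)\ \ge\ \sqrt{r_2/r_1}\;\,r_1v(p;r_1)\tag{2}$$
*in each of these cases:*

*(a) in the R&D model, for all $p\ge\hat p$;*

*(b) with symmetric payoffs, for all $p$;*

*(c) with any payoffs, at $p=\hat p$.*

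*If also $p\in\mathcal E(r_2)$, then $g(n(p;r_2))\ge\sqrt{r_2/r_1}\,g(n(p;r_1))>0$, and so $n(p;r_2)>n(p;r_1)$.*

*Proof Step 1: A Change of Coordinates.* For $z\in[-1,1]$, put
$$\beta=2\hat p-1,\qquad\mu(z)=1+\beta z,\qquad P(z)=\hat p(1+z)/\mu(z).$$
Then $P$ maps $[-1,1]$ onto $[0,1]$, with $P(0)=\hat p$ and $P'=2\hat p(1-\hat p)/\mu^2$.

The *transform* of a function $u$ is $U(z)=\mu(z)u(P(z))$. Direct calculation gives $U''=\mu P'^2u''(P)$ and $\Sigma(P)=\zeta^2(1-z^2)^2P'^2/8$. Hence
$$\tfrac{\zeta^2}{8}(1-z^2)^2\,U''(z)=\mu(z)\,(\Sigma u'')(P(z)).\tag{3}$$

Let $U_i$ be the transform of $v(\cdot\,;r_i)$, and $\Pi$ that of $\pi$. Then $\Pi$ is the maximum of two affine functions that cross at $z=0$, at height $\pi(\hat p)\ge0$. Extend it to $\mathbb R$ by the same formula, and set $U_i=\Pi$ outside $[-1,1]$. Each $U_i$ is convex on $\mathbb R$. With $\lambda=\sqrt{r_2/r_1}$,
$$\Pi(\lambda z)/\lambda=\Pi(z)-(1-1/\lambda)\pi(\hat p)\le\Pi(z).\tag{4}$$

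*Proof Step 2: Rescaling.* We claim that
$$U_2(z)\ge\Phi(z)\equiv U_1(\lambda z)/\lambda\quad\text{on }[-1,1].\tag{5}$$
This holds at $z=\pm1$ by (4). Suppose $\Phi(z)>U_2(z)$. Then $U_1(\lambda z)>\Pi(\lambda z)$ by (4), so $|\lambda z|<1$ and $P(\lambda z)\in\mathcal E(r_1)$.

Let $F(x,y)=x\,\xi(y/x)$. As $\xi$ is increasing and concave with $\xi(0)\ge0$, $F$ is nondecreasing in both $x>0$ and $y\ge0$. Put $\Gamma=(1-z^2)/(1-\lambda^2z^2)\ge1$. By (1) and (3),
$$\tfrac{\zeta^2}{8}(1-z^2)^2\Phi''(z)=F\big(\lambda\Gamma^2\mu(\lambda z),\ \Gamma^2r_2\Phi(z)\big).\tag{6}$$

The ratio $(1+\lambda x)/(1+x)$ increases in $x$, and $\beta z\ge-|z|$. Therefore
$$\lambda\Gamma^2\,\frac{\mu(\lambda z)}{\mu(z)}\ \ge\ \lambda\Gamma^2\,\frac{1-\lambda|z|}{1-|z|}\ =\ \Gamma\,\frac{\lambda+\lambda|z|}{1+\lambda|z|}\ \ge\ 1.$$
So (6) is at least $F(\mu(z),r_2U_2(z))=\mu(z)\,\xi(r_2v(P(z);r_2))$. By (3), the function whose transform is $\Phi$ meets the conditions of Lemma 1. This proves (5).

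*Proof Step 3: Conclusion.* By (5), inequality (2) holds wherever $U_1(\lambda z)\ge U_1(z)$. In case (a), $U_1$ is convex and vanishes on $(-\infty,-1]$, so it is nondecreasing, and $z\ge0$. In case (b), $U_1$ is convex and even. In case (c), $z=0$. The last assertion follows from (1), as $\mathcal E(r_2)\subseteq\mathcal E(r_1)$. □

### 4.2 Sharpness

**Proposition 2 (Sharpness)** *Fix any R&D payoffs and any $\zeta$.*

*(a) The exponent: For all $r_1<r_2$, the infimum of $r_2v(\hat p;r_2)/[r_1v(\hat p;r_1)]$ over costs obeying (★) is $\sqrt{r_2/r_1}$.*

*(b) The beliefs: Take any cost obeying (★), and any $p<\hat p$ in $\mathcal E(r_1)$. Then for some $r_2>r_1$, we have $p\in\mathcal E(r_2)$ and $n(p;r_2)<n(p;r_1)$.*

The proof is in Appendix A. So consider any belief at which the DM ever experiments in the R&D model. His level increases in $r$ for as long as he experiments *if and only if* building at once breaks even. This criterion involves neither the cost function nor the signal quality.

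### 4.3 Problems Without Losses

**Proposition 3 (No Losses)** *Assume (★), and let $r_1<r_2$ and $p\in\mathcal E(r_2)$. If $v(p;r_2)>\pi^*(p)/2$, then $n(p;r_2)>n(p;r_1)$. This condition holds throughout $\mathcal E(r_2)$ if both actions have nonnegative payoffs in both states.*

*Proof:* Let $\theta=\pi^*(p)/v(p;r_2)-1<1$. For $r\le r_2$ and $\rho>1$, Lemma 2 gives
$$v(p;\rho r)\ge[1-\theta(\rho-1)]\,v(p;r).$$
Iterate $j$ times with $\rho=(r_2/r_1)^{1/j}$, and let $j\to\infty$. Then $v(p;r_2)\ge(r_2/r_1)^{-\theta}v(p;r_1)$, so $rv$ strictly rises.

With nonnegative payoffs, $\pi^*\le\pi_A+\pi_B\le2\pi$, while $v>\pi$ on $\mathcal E(r_2)$. □

## 5. WHERE ANYTHING GOES

Below break-even, the level must fall over some range of interest rates. For a project with a large downside, no other regularity can be detected on a compact range of rates.

**Proposition 4 (Arbitrary Responses)** *For each $p\in(0,1)$ there is a finite $\Lambda(p)>p/(1-p)$ with the following property. Take R&D payoffs with $|\ell|/h\ge\Lambda(p)$, and any $\zeta$. Let $R\subset(0,\infty)$ be a compact interval, $N:R\to(0,\infty)$ a continuous function, $r_1,\dots,r_d$ distinct points of $R$, and $\varepsilon>0$.*

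*Then there is a smooth cost obeying (★), with $c(0)>0$, such that*
$$p\in\mathcal E(r)\quad\text{and}\quad|n(p;r)-N(r)|<\varepsilon\qquad\text{for all }r\in R,$$
*and $n(p;r_i)=N(r_i)$ for every $i$. One may take $\Lambda(7/8)=26$.*

The proof is in Appendix B, and its plan is as follows. We start from an undiscounted Wald problem whose unit sampling cost makes $p$ the abandonment threshold. This corresponds to a constant $\xi$. We then perturb $\xi$. To first order, $\sqrt{rv(p;r)}$ is a linear transform of the perturbation, and polynomials let us give this transform any shape.

The obstacle is that $\xi$ must stay increasing and concave. We overcome it by finding a power-like perturbation that has both properties strictly, yet whose transform is almost constant in $r$. This is where the large downside is used. A small multiple of any polynomial can be added to it. Finally, we reshape $\xi$ near zero to turn the small movements of $rv$ into the desired movements of $n$.

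Together, our results identify the testable content of a change in the interest rate at a fixed belief.

**Corollary (Finite Data)** *Fix R&D payoffs, $p\in(0,1)$, rates $r_1<\dots<r_d$, and positive levels $n_1,\dots,n_d$. Call the data rationalizable if, for some $\zeta$ and some cost obeying (★), $p\in\mathcal E(r_i)$ and $n(p;r_i)=n_i$ for all $i$.*

*(a) If $p\ge\hat p$, the data are rationalizable if and only if $n_1<\dots<n_d$.*

*(b) If $|\ell|/h\ge\Lambda(p)$, all data are rationalizable.*

Only sufficiency in (a) remains to be shown; see §B.5.

## 6. EXPECTED REMAINING COSTS

Let $\kappa(p)\ge0$ be the expected present value of remaining experimentation costs. By §4.5 of MS, it vanishes at both thresholds, and on $\mathcal E$ it solves
$$\Sigma\,n\,\kappa''=r\kappa-c(n).\tag{7}$$
MS leave open whether $\kappa$ has one peak or two. They suggest that two peaks require a low interest rate and disparate payoffs. No such requirement holds uniformly over cost functions.

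**Proposition 5 (One Peak or Two)** *Fix any $r$ and $\zeta$, and let both actions have nonnegative payoffs in both states.*

*(a) If $c$ obeys (★) and is proportional to $n^k$, $k>1$, on the range of levels used, then $\kappa$ is strictly concave on $\mathcal E$.*

*(b) If payoffs are symmetric, then for some smooth cost obeying (★), $\kappa$ has a strict local minimum at $1/2$ and a peak on each side.*

*Proof of (a):* Let $D=\pi^*-v-(k-1)\kappa$. Using (1), (7) and $nc'=kc$,
$$\Sigma\,n\,D''=-c(n)-(k-1)r\kappa\le0.$$
Since $D\ge0$ at the thresholds, $D\ge0$ on $\mathcal E$. As $\pi^*<2v$ there, we get
$$(k-1)r\kappa<rv=g(n)=(k-1)c(n).$$
So $\kappa''<0$ by (7). □

Part (b) is proved in Appendix C.

## 7. CONCLUSION

**Summary.** In the R&D model, the sign of a project's static expected payoff decides whether impatience always raises research on it. When that payoff is nonnegative, the response obeys a sharp square-root bound. When it is negative and the downside is large, convex costs place no restriction on finitely many observations at that belief.

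**Limitations.** Our proofs use two states and Brownian signals. The examples in Proposition 4 have nearly linear costs over the relevant range, and a belief close to the abandonment threshold. We have not determined the possible responses below break-even when the downside is moderate. In particular, we do not know whether the level must be single-peaked in $r$ when $|\ell|\le h$.

# APPENDICES

## A. SHARPNESS: PROOF OF PROPOSITION 2

**Part (a).** For $K>0$, let $\gamma>1$ solve $\gamma(\gamma-1)=2Kr/\zeta^2$. Write $o=ph/[(1-p)|\ell|]$, so that $\pi_B=(1-p)|\ell|(o-1)$. Define
$$u(p)=(1-p)\,|\ell|\,\frac{(\gamma-1)^{\gamma-1}}{\gamma^\gamma}\,o^\gamma\qquad\text{for }o\le\frac{\gamma}{\gamma-1},$$
and $u=\pi_B$ for larger $o$. The first piece solves $\Sigma u''=Kru$ and is tangent to $\pi_B$ at the junction. So $u$ is a solution for $\Xi(u)=Kru$.

By Lemma 3, with $W=r_2h$, some cost has
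$$\xi(w)=K\big[w+\varepsilon(1-e^{-w}/2)\big].$$
Here $Kw\le\xi(w)\le K(w+\varepsilon)$. For $r\le r_2$, Lemma 2 gives $v\le u$, and Lemma 1 with $\varphi=u-\varepsilon/r$ gives $v\ge u-\varepsilon/r$. Thus $v\to u$ as $\varepsilon\to0$.

At $\hat p$ we have $o=1$. As $K\to\infty$,
$$u(\hat p)\sim\frac{(1-\hat p)|\ell|}{e\gamma},\qquad\gamma\sim\frac{\sqrt{2Kr}}{\zeta}.$$
So the ratio in (a) tends to $\sqrt{r_2/r_1}$ when first $\varepsilon\to0$ and then $K\to\infty$. Proposition 1 gives the reverse bound.

**Part (b).** By (★), $\xi\ge\nu f$. So $(\xi^2)'=2\xi/f\ge2\nu$, and $\xi(w)\ge\sqrt{2\nu w}$.

Let $C$ denote positive constants independent of $r$, and $a$ the lower threshold. Then $v''\ge C\sqrt{rv}$ on $\mathcal E(r)$, and $v(a)=v'(a)=0$. Multiplying by $v'$ and integrating gives $(v^{1/4})'\ge Cr^{1/4}$. Hence
$$h\ge v(\hat p;r)\ge Cr(\hat p-a)^4.$$
So $a\to\hat p$ as $r\to\infty$, and $v(p;r)=0$ for large $r$. By continuity, some $r_2>r_1$ has $0<r_2v(p;r_2)<r_1v(p;r_1)$. □

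## B. ARBITRARY RESPONSES

### B.1 A Wald Problem with Threshold $p$

Fix $p<\hat p$. There are unique $b\in(\hat p,1)$ and $m>0$ with
$$\int_p^b\frac{y-\hat p}{\Sigma(y)}\,dy=0,\qquad m\int_p^b\frac{dy}{\Sigma(y)}=h-\ell.\tag{8}$$
Indeed, as $b$ runs from $\hat p$ to 1, the first integral rises from a negative number to $+\infty$. The root $b$ increases in $\hat p$. By (8),
$$u_0(y)=m\int_p^b\frac{(y-x)^+}{\Sigma(x)}\,dx\tag{9}$$
equals $0$ below $p$ and $\pi_B$ above $b$. So it is a solution for $\Xi\equiv m$.

For $y\in[p,1)$, define $X(y)\ge0$ by
$$X(y)^2=\int_p^y\frac{y-x}{\Sigma(x)}\,dx.$$
Then $u_0=mX^2$ on $[p,b]$. The map $X$ is smooth, has $X'>0$ and $X'(p)^2=1/(2\Sigma(p))$, and takes $[p,1)$ onto $[0,\infty)$. Define a kernel $\omega$ on $[0,\infty)$ by
$$\omega(X(y))=\frac{(b-y)^+}{b-p}\cdot\frac{\Sigma(p)X'(p)}{\Sigma(y)X'(y)}.\tag{10}$$
It is nonnegative, Lipschitz and compactly supported, with $\omega(0)=1$. Finally, let
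$$(T\psi)(r)=\sqrt r\int_0^\infty\psi(rx^2)\,\omega(x)\,dx,\qquad I(\alpha)=\int_0^\infty x^{-\alpha}[\omega(x)-1]\,dx.$$

### B.2 The First-Order Effect of a Perturbation

Put $W=h\max R$. For $r\in R$, $(T\psi)(r)$ depends only on the restriction of $\psi$ to $[0,W/m]$.

**Claim 1** *Suppose that $\xi(w)=m-\delta m\,\psi(w/m)+O(\delta^2)$ uniformly on $[0,W]$ as $\delta\downarrow0$, where $\psi$ is Lipschitz and $T\psi>0$ on $R$. Then for small $\delta$ and all $r\in R$, we have $p\in\mathcal E(r)$ and*
$$r\,v(p;r)=m\delta^2\,(T\psi)(r)^2+O(\delta^3).$$
*This is uniform in $r$. It is also uniform over families with common bounds on the remainder, the Lipschitz norm of $\psi$, and $1/T\psi$.*

*Proof:* Let $\mathcal E(r)=(a,\bar b)$. Integrating (1), and using $v=\pi$ and $v'=\pi'$ at both thresholds,
$$\int_a^{\bar b}\frac{(y-\hat p)\,\xi(rv)}{\Sigma}\,dy=0,\qquad\int_a^{\bar b}\frac{\xi(rv)}{\Sigma}\,dy=h-\ell.\tag{11}$$

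For small $\delta$ we have $\xi\ge m/2$. Since $a<\hat p<\bar b$, the second equation confines $a$ and $\bar b$ to a compact subset of $(0,1)$. So the map
$$G(a,\bar b)=m\int_a^{\bar b}\frac{(y-\hat p,\ 1)}{\Sigma(y)}\,dy$$
obeys $G(a,\bar b)=G(p,b)+O(\delta)$.

Only $(p,b)$ solves $G(a,\bar b)=G(p,b)$ with $a\le\hat p\le\bar b$. For the first coordinate forces $\bar b$ to fall as $a$ rises, and then the second coordinate falls. The Jacobian of $G$ at $(p,b)$ has absolute value $m^2(b-p)/[\Sigma(p)\Sigma(b)]\ne0$. By compactness and the inverse function theorem,
$$|a-p|+|\bar b-b|=O(\delta).$$
Since $v(y)=\int_a^{\bar b}(y-x)^+\xi(rv(x))\Sigma(x)^{-1}dx$, it follows from (9) that $v=u_0+O(\delta)$ uniformly.

Next, (8) and (11) imply
$$\int_a^{\bar b}\frac{(b-y)\,\xi(rv)}{\Sigma}\,dy=(b-\hat p)(h-\ell)=m\int_p^b\frac{b-y}{\Sigma}\,dy.$$
Expand the left side. The weight $b-y$ vanishes at $b$, so the movement of the upper threshold contributes only $O(\delta^2)$. Thus
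$$\frac{(b-p)(p-a)}{\Sigma(p)}=\delta\int_p^b\psi\big(rX(y)^2\big)\frac{b-y}{\Sigma(y)}\,dy+O(\delta^2).$$
By (10), this says that
$$\sqrt r\,X'(p)(p-a)=\delta\,(T\psi)(r)+O(\delta^2).$$
Hence $a<p$ for small $\delta$. Finally, $v(p)=m(p-a)^2/(2\Sigma(p))+O(\delta^3)$, which gives the claim. □

### B.3 A Perturbation That Is Neutral in the Interest Rate

**Claim 2** *Given $p$, the function $I$ has a zero in $(1,2)$ whenever $|\ell|/h$ is large enough, whatever $\zeta$. For $p=7/8$, it suffices that $|\ell|/h\ge26$.*

*Proof:* Changing $\zeta$ only rescales the argument of $\omega$, and so leaves the zeros of $I$ unchanged. The function $I$ is finite and continuous on $(1,2)$. Since $\omega$ has compact support, $I(\alpha)\to-\infty$ as $\alpha\downarrow1$. So we need only find a positive value.

Let $|\ell|/h\to\infty$, so that $b\to1$. The map $X$ does not depend on $b$. So $\omega$ stays uniformly Lipschitz on $[0,1]$, and
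$$I(3/2)=O(1)+\frac{\Sigma(p)X'(p)}{b-p}\int_{\{X>1\}}X(y)^{-3/2}\,\frac{(b-y)^+}{\Sigma(y)}\,dy.$$
As $y\to1$, $X(y)^2=O\big(\log\frac1{1-y}\big)$, while $(1-y)/\Sigma(y)$ has order $1/(1-y)$. The integral therefore diverges at $b=1$. By monotone convergence, $I(3/2)\to+\infty$.

For the explicit bound, put $t=y-p$ and $S=\Sigma'(p)/\Sigma(p)=2/p-2/(1-p)$. Taylor expansion gives
$$X(y)=X'(p)\,t\,[1-St/6+O(t^2)],$$
and hence
$$\omega(X(y))=1-\Big(\frac1{b-p}+\frac{2S}3\Big)t+O(t^2).$$
If the term in parentheses is negative, then $\omega'(0)>0$, and $I(\alpha)\to+\infty$ as $\alpha\uparrow2$.

For $p=7/8$, this happens exactly when $b>63/64$. By (8), $b=63/64$ corresponds to
$$\frac{|\ell|}{h}=\frac{\int_p^b y\,\Sigma^{-1}dy}{\int_p^b(1-y)\,\Sigma^{-1}dy}=\frac{56+\log9}{8/63+\log9}<26,$$
and $b$ increases with $|\ell|/h$. □

This defines $\Lambda(p)$. Fix a zero $\alpha\in(1,2)$ of $I$. For $\eta\in(0,1]$, put
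$$\psi_\eta(t)=(t+\eta^2)^{-\alpha/2},\qquad C_\eta=\int_0^\infty\psi_\eta(x^2)\,dx\in(0,\infty).$$

**Claim 3** *As $\eta\downarrow0$, $D_\eta(r)\equiv(T\psi_\eta)(r)-C_\eta$ tends to zero uniformly on $R$. Also, $-\psi_\eta'$ and $\psi_\eta''$ have positive lower bounds on $[0,W/m]$ that do not depend on $\eta$.*

*Proof:* A change of variables gives
$$D_\eta(r)=\int_0^\infty\psi_\eta(x^2)\,[\omega(x/\sqrt r)-1]\,dx.$$
With $x^{-\alpha}$ in place of $\psi_\eta(x^2)$, this integral equals $r^{(1-\alpha)/2}I(\alpha)=0$. So for a constant $C$ independent of $r\in R$,
$$|D_\eta(r)|\le C\int_0^\infty\big[x^{-\alpha}-\psi_\eta(x^2)\big]\min(x,1)\,dx.$$
This vanishes as $\eta\downarrow0$ by dominated convergence, since $1<\alpha<2$. The second assertion follows from $t+\eta^2\le W/m+1$. □

### B.4 Proof of Proposition 4

We may assume $\varepsilon<\min N$. The parameters are fixed in the order in which they appear.

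*Step 1: Polynomial Targets.* By the Weierstrass theorem and Lagrange interpolation, there is a polynomial $Q$ such that $\sqrt r\,Q(r)$ is within $\varepsilon/3$ of $N$ on $R$, and equals $N$ at each $r_i$. Choose polynomials $Q_j$ with $\sqrt{r_i}\,Q_j(r_i)$ equal to 1 if $i=j$ and 0 otherwise. For $s\in\mathbb R^d$, put
$$N_s(r)=\sqrt r\,\Big[Q(r)+\sum_j s_jQ_j(r)\Big].$$
Then $N_s(r_i)=N(r_i)+s_i$. Fix $\sigma\in(0,\varepsilon/3)$ so small that $|N_s-N|<2\varepsilon/3$ on $R$ for all $s$ in the cube $\mathcal S=[-\sigma,\sigma]^d$.

The operator $T$ sends $t^j$ to $r^{j+1/2}\int_0^\infty x^{2j}\omega\,dx$, and these moments are positive. So $N_s=Tq_s$ for a polynomial $q_s$ that is affine in $s$.

*Step 2: Restoring Curvature.* By Claim 3, there is $\theta>0$ such that
$$\psi^s=\psi_\eta+\theta q_s$$
has negative first derivative and positive second derivative on $[0,W/m]$, for all $s\in\mathcal S$ and all $\eta\in(0,1]$. Now fix $\eta$ with $|D_\eta|\le\theta\sigma/2$ on $R$. Then
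$$T\psi^s=C_\eta+\theta\tilde N_s,\qquad\text{where }\tilde N_s=N_s+D_\eta/\theta.$$
The function $\tilde N_s$ takes values in $J=[\min N-\varepsilon,\ \max N+\varepsilon]\subset(0,\infty)$. In particular, $T\psi^s\ge C_\eta>0$.

*Step 3: Setting the Level.* Choose a smooth, nonincreasing, compactly supported function $\chi$ on $[0,\infty)$ such that
$$\chi\big((C_\eta+\theta t)^2\big)=1/t\qquad\text{for all }t\in J.$$
This is possible because the prescribed values are positive and smooth, with negative derivative. On $[0,W]$, define
$$\xi_s(w)=m-\delta m\,\psi^s(w/m)-\delta^2m\int_{w/(m\delta^2)}^\infty\chi(t)\,dt.$$
Then
$$\xi_s'(w)=\chi\big(w/(m\delta^2)\big)-\delta\,(\psi^s)'(w/m)>0,$$
and $\xi_s''<0$. Also $\xi_s>0$ for small $\delta$. So Lemma 3 supplies a cost function. Write $v_s$ and $n_s$ for its value and level.

Claim 1 applies uniformly on $\mathcal S$. It gives $p\in\mathcal E(r)$ and
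$$\frac{rv_s(p;r)}{m\delta^2}=\big(C_\eta+\theta\tilde N_s(r)\big)^2+O(\delta).$$
Since $1/n_s=\xi_s'(rv_s)$, we get $1/n_s(p;r)=1/\tilde N_s(r)+O(\delta)$. So we can fix $\delta$ such that
$$|n_s(p;r)-N_s(r)|\le\sigma\qquad\text{for all }r\in R,\ s\in\mathcal S.\tag{12}$$
In particular, $|n_s(p;r)-N(r)|<\varepsilon$.

*Step 4: Exact Matching.* Consider the map
$$s\mapsto\big(N_s(r_i)-n_s(p;r_i)\big)_{i=1}^d.$$
It is continuous by Lemma 2, as $\xi_s>0$ varies continuously with $s$ in $C^1[0,W]$. It sends $\mathcal S$ into itself by (12). At a Brouwer fixed point, $s_i=N(r_i)+s_i-n_s(p;r_i)$. Thus $n_s(p;r_i)=N(r_i)$ for every $i$. □

### B.5 Proof of the Corollary

Let $p\ge\hat p$ and $n_1<\dots<n_d$. Pick an upper threshold in $(p,1)$. The first equation in (8), now solved for its lower limit, gives a matching threshold in $(0,\hat p)$. Let $m$ and $u_0$ be the resulting constant and solution. Then $u_0(p)>\pi(p)$, and $u_0$ does not depend on $\zeta$, while $m$ is proportional to $\zeta^2$.

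Put $W=r_dh$. Choose a smooth $f_0>0$ on $[0,W]$ with $f_0'>0$ and $f_0(r_iu_0(p))=n_i$. Let $s$ range over a small closed cube centered at $(u_0(p),\dots,u_0(p))$, on which every $s_i>\pi(p)$. Adding a Lagrange polynomial to $f_0$ gives functions $f_s$, continuous in $s$, with $f_s(r_is_i)=n_i$. For a small enough cube, $f_s>0$ and $f_s'>0$.

Apply Lemma 3 to $\xi_s(w)=m+\int_0^w dt/f_s(t)$. As $\zeta\to\infty$, $\xi_s/m\to1$ uniformly, so $v_s(p;r_i)\to u_0(p)$ uniformly in $s$ by Lemma 2. For large $\zeta$, the continuous map $s\mapsto(v_s(p;r_i))_i$ therefore sends the cube into itself. At a fixed point, $p\in\mathcal E(r_i)$ and $n_s(p;r_i)=f_s(r_is_i)=n_i$. □

## C. TWO PEAKS: PROOF OF PROPOSITION 5(b)

Here $\pi>0$. Let $\gamma>1$ solve $\gamma(\gamma-1)=2r/\zeta^2$. Take the least multiple of
$$p^\gamma(1-p)^{1-\gamma}+p^{1-\gamma}(1-p)^\gamma$$
that dominates $\pi$ on $(0,1)$. It is smooth, strictly convex, and unbounded at both ends. It cannot touch $\pi$ at the kink, so it is tangent to $\pi$ at some $b>1/2$ and at $1-b$. Replacing it by $\pi$ outside $(1-b,b)$ gives a solution $u$ for $\Xi(u)=ru$.

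Fix $1/2<y_1<y_2<b$ and $ru(1/2)<w_1<w_2<ru(y_1)$. Let $\chi\ge0$ be smooth and convex on $[0,\infty)$, and vanish exactly on $[0,w_1]$. On $[0,r\max\pi]$, put
$$\xi(w)=w-\theta\chi(w)+\varepsilon(2-e^{-w}).$$
For small $\theta,\varepsilon>0$, Lemma 3 applies, and $n=1/\xi'\in[1/2,2]$.

By Lemma 2, $v\to u$ uniformly as $\theta,\varepsilon\to0$. So we can fix $\theta$ such that, for all small $\varepsilon$, we have $rv(1/2)<w_1$, while $rv>w_2$ and $v>\pi$ on $[y_1,y_2]$.

At $w=rv$, the average cost is
$$c(n)/n=\xi-w\xi'=\theta(w\chi'-\chi)+\varepsilon\big[2-(1+w)e^{-w}\big].$$
Thus $c(n(1/2))\le4\varepsilon$. On $[y_1,y_2]$, convexity of $\chi$ gives $c(n)/n\ge\theta_0\equiv\theta w_1\chi'(w_2)>0$.

By symmetry, $[1-y_2,y_2]\subset\mathcal E$. On this interval, (7) yields
$$2r\kappa-\Sigma\kappa''\ge\theta_0\mathbf 1_{[y_1,y_2]},$$
with $\kappa\ge0$ at the endpoints. The Green's function of $2r-\Sigma\,d^2/dp^2$ there is positive. So $\kappa(1/2)$ has a positive lower bound independent of $\varepsilon$.

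For small $\varepsilon$, it follows that $r\kappa(1/2)>c(n(1/2))$, and so $\kappa''(1/2)>0$ by (7). As $\kappa$ is symmetric, $1/2$ is a strict local minimum. As $\kappa$ vanishes at both thresholds, it has a peak on each side. □
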